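# THE DISCRETIZATION BIAS OF FLOW MATCHING IS A UNIVERSAL LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact flow of the *Empirical Velocity Field (EVF)* returns the training data, while its discretization can return new samples. We determine how much can be learned in this way. A generator is a limit of explicit Runge–Kutta schemes on the EVF, with coefficients that never see the data, if and only if it is continuous, commutes with Euclidean isometries, and treats independent factors of the data separately. The approximation can also be efficient: on generic training sets, every equivariant polynomial-time learning algorithm is reproduced with polynomially many field evaluations. Consequently, the choice of solver alone approaches the exact minimax Wasserstein risk of compact invariant models at every sample size. It also learns all bounded, compactly supported densities with bounded posterior covariance from a number of samples polynomial in the dimension. Standard solvers need exponentially many samples for the same task, on every time grid.

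## 1 INTRODUCTION

A flow model that minimizes its training loss exactly, and is integrated exactly, can only reproduce its training set. Any generalization must therefore come from an error. Anonymous (n.d.) proposed that the relevant error is that of the ODE solver. They showed that one Euler step on the closed-form EVF moves samples close to the data manifold, and suggested designing solvers for their bias. What can such a solver learn?

One would expect rather little. A Runge–Kutta scheme has no trained parameters. It cannot read a coordinate, compute an inner product, or branch. It only evaluates the field and forms fixed linear combinations of the results. Existing analyses accordingly describe its bias as local smoothing, which suffers from the curse of the intrinsic dimension.

We show that the bias can be essentially any learning algorithm. A solver must respect Euclidean symmetry and exact product structure, and these are the only algebraic obstructions. The second almost never arises in a random training set.

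We make three contributions:

1. We characterize the generators that are limits of Runge–Kutta discretizations of the EVF (Theorem 1).
2. We show that polynomially many stages simulate any equivariant polynomial-time learner, including its training phase (Theorem 2).
3. We deduce exact minimax optimality and polynomial sample complexity in high dimension (Corollaries 1–3), and prove an exponential lower bound for standard solvers (Theorem 3).

These results concern what discretization can express. Our schemes use exact arithmetic and very large coefficients, and we do not propose them as practical samplers.

### 1.1 RELATED WORK

Flow matching (Lipman et al., 2023) has a closed-form minimizer on a finite training set. Scarvelis et al. (2025) obtain new samples by smoothing this field, and Kunkel & Trabs (2025) derive rates from its connection with kernel density estimation. The closest results to ours leave the field unchanged. Anonymous (n.d.) bound the distance to the manifold after a final Euler step of size $h$ by $O(h^2)$. Lyu et al. (2025) prove a $W_1$ rate of $\tilde O(n^{-2/(d+4)})$ for the corresponding diffusion sampler on a $d$-dimensional manifold. For smooth models this is slower than the minimax rate (Divol, 2022). We treat all explicit Runge–Kutta schemes together and reach the minimax risk itself.

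Our characterization is in the spirit of McLachlan et al. (2016), who characterize B-series methods by affine equivariance. Their theorem concerns series expansions on arbitrary fields, whereas ours concerns global approximation on the EVF. The EVF is a softmax attention layer, and Adibi et al. (2026) use this to simulate closed-form samplers by transformers. Furuya et al. (2024) prove that transformers are universal in-context learners, using weight matrices and feedforward layers. A solver has neither.

Several tools below are classical. Lemma 1 follows the pattern of the noncommutative Stone–Weierstrass theorem (Kaplansky, 1951). Appendix C uses saturated sigmoids as logic gates and Prony's recovery of atoms from moments. Appendix D uses Hunt–Stein averaging. The statistical input to Corollary 2 is due to Baliga (2026); our contribution there is that a solver suffices.

## 2 RUNGE–KUTTA SCHEMES AND THE EMPIRICAL VELOCITY FIELD

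### 2.1 BACKGROUND: THE FIELD AND ITS SOLVERS

Let $\mu$ be the empirical measure of $y_1,\dots,y_n\in\mathbb R^D$, with mean $\bar y$ and covariance $C$. For the standard Gaussian prior $\gamma$, the EVF is

$$v(t,x)=\frac{m(t,x)-x}{1-t},\qquad m(t,x)=\frac{\sum_i y_i\,e^{-|x-ty_i|^2/(2(1-t)^2)}}{\sum_i e^{-|x-ty_i|^2/(2(1-t)^2)}}.\tag{1}$$

A *scheme* is an explicit Runge–Kutta tableau $(a_{ij},b_j)$ with $\sum_jb_j=1$ and nodes $c_i=\sum_{j<i}a_{ij}\in[0,1)$. It maps a seed $z\sim\gamma$ to

$$S_\mu(z)=z+\sum_jb_j\,v(c_j,X_j),\qquad X_i=z+\sum_{j<i}a_{ij}\,v(c_j,X_j).\tag{2}$$

Several steps on a time grid can be merged into one tableau. **The tableau never depends on the training set or the seed.**

### 2.2 A NORMAL FORM FOR THE BIAS

It is convenient to remove the linear part of the field. Define

$$\Lambda(\theta,\lambda)=\log\int e^{\langle\theta,y-\bar y\rangle-\lambda|y-\bar y|^2/2}\,d\mu(y),\qquad g=\nabla_\theta\Lambda,\qquad H=\nabla^2_\theta\Lambda.$$

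Then $g(0,0)=0$, $H(0,0)=C$, $H\succeq0$, and $|g|\le\max_i|y_i-\bar y|$.

**Proposition 1.** *The outputs of schemes with at most $s+1$ stages are exactly the maps*

$$S_\mu(z)=\bar y+\sum_{i=1}^s\beta_iG_i,\qquad G_i=g\Big(\tau_iz+\sum_{j<i}\alpha_{ij}G_j,\ \tau_i^2\Big),\tag{3}$$

*with constants $\tau_i>0$ and $\alpha_{ij},\beta_i\in\mathbb R$. For every $p$, each such map is also the output of a scheme of classical order at least $p$ with $O(p^2)$ additional stages.*

See Appendix A for the proof. Classical order thus places no restriction on the bias, and all our existence results hold at any fixed order. We call the sums $\sum_i\beta_iG_i$ in (3) *increments*. They form a vector space.

## 3 DISCRETIZATION BIAS AS A LEARNING ALGORITHM

### 3.1 WHICH GENERATORS ARE DISCRETIZATIONS?

A *generator* $F$ assigns a seed-to-sample map $F_\mu\in L^2(\gamma;\mathbb R^D)$ to every empirical measure $\mu$ in every dimension $D$. Let $\mathcal E(n,D,R)$ be the compact set of empirical measures of $n$ points, repetitions allowed, in the closed ball of radius $R$ in $\mathbb R^D$. We write $\|\cdot\|$ for the $L^2(\gamma)$ norm.

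Moving the training set rigidly moves the output (3) with it. If $\mu$ is a product, then $g$ splits into blocks, and so does (3). Apart from continuity, nothing else constrains a solver.

**Theorem 1 (Universality).** *Let $F$ be a generator. There are schemes $S^1,S^2,\dots$ such that*

$$\sup_{\mu\in\mathcal E(n,D,R)}\|S^j_\mu-F_\mu\|\to0\qquad\text{for all }n,D,R$$

*if and only if the following hold:*

- *(i) The map $\mu\mapsto F_\mu$ is continuous on each $\mathcal E(n,D,R)$.*
- *(ii) For every isometry $\phi(y)=Qy+a$, we have $F_{\phi_\#\mu}(Qz)=\phi(F_\mu(z))$.*
- *(iii) $F_{\mu\otimes\mu'}(z,z')=(F_\mu(z),F_{\mu'}(z'))$, and $F_{\delta_y}\equiv y$.*

The proof is in Appendix B. Its main step shows that the posterior covariances $H$ generate all matrices unless the data form a product. As an example, the optimal transport map from $\gamma$ to $\mu$ satisfies (i)–(iii). One fixed sequence of solvers therefore turns flow matching into optimal transport on every training set.

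### 3.2 POLYNOMIALLY MANY STAGES SUFFICE

Theorem 1 gives no stage count. To obtain one, we call a training set with $n\ge2$ *$B$-generic* if $|y_i-\bar y|\le1$ for all $i$, every nonzero eigenvalue of $C$ is at least $2^{-B}$, and

$$|\langle y_i-y_j,\,y_k-y_l\rangle|\ge2^{-B}\qquad(i\ne j,\ k\ne l).\tag{4}$$

Samples from a bounded density are generic for a polynomial $B$ (see the proof of Corollary 3).

An *estimator* $\hat P$ assigns a probability law to each training set. It is *equivariant* if it depends only on $\mu$ and commutes with isometries.

We describe algorithms by Boolean circuits, whose size counts gates, inputs and outputs. A circuit receives fair coin flips and the coordinates of the training points in binary fixed-point notation, each correct to one unit in the last place. It returns a fixed-point vector. It *samples $\hat P$ to accuracy $\varepsilon$* if, for every such encoding of a centered $B$-generic set, the law of its output is within $\varepsilon$ of $\hat P(\mu)$ in $W_2$.

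**Theorem 2 (Efficient Simulation).** *Suppose a circuit of size $T$ samples an equivariant estimator $\hat P$ to accuracy $\varepsilon$. Then there is a scheme with $(nDBT)^{O(1)}$ stages such that, for every $B$-generic training set of $n$ points in $\mathbb R^D$,*

$$W_2\big((S_\mu)_\#\gamma,\ \Pi_\#\hat P(\mu)\big)\le\varepsilon+2^{-B}.$$

*Here $\Pi$ is the orthogonal projection onto the affine hull of the training set.*

The proof is in Appendix C. Near $t=1$, the field between two neighboring training points acts as a threshold gate. From this gate the scheme builds a computer, reconstructs the data, runs the circuit, and writes the answer back as a vector. The projection $\Pi$ is unavoidable by (3), and is the identity when the data affinely span $\mathbb R^D$.

For example, center the data, train a fully connected velocity network by SGD from an isotropic Gaussian initialization, and integrate it. The resulting law, averaged over the training randomness, is equivariant (cf. Li et al., 2021). Whenever this pipeline can be sampled in polynomial time, its projection by $\Pi$ is reproduced by a polynomial-size solver on the memorizing field. Convolutional networks (Kamb & Ganguli, 2025) use a preferred basis and need not satisfy (ii).

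## 4 STATISTICAL CONSEQUENCES

Now let the training points be independent draws from $P$. The *risk* of an estimator is $\mathbb E\,W_2^2(\hat P,P)$. The risk of a scheme is that of $(S_\mu)_\#\gamma$. The three corollaries below are proved in Appendix D.

### 4.1 SOLVERS MATCH ALL ESTIMATORS

**Corollary 1 (Exact Minimax Risk).** *Let $\mathcal C$ be a class of atomless laws on $\mathbb R^D$ that is closed under isometries. Assume that its centered members are supported in a common ball and form a weakly compact set. Then, for every $n\ge2$,*

$$\inf_{\text{schemes }S}\ \sup_{P\in\mathcal C}\mathbb E\,W_2^2\big((S_\mu)_\#\gamma,P\big)=\inf_{\hat P}\ \sup_{P\in\mathcal C}\mathbb E\,W_2^2(\hat P,P),$$

*where $\hat P$ ranges over all estimators supported on the affine hull of the sample.*

The support restriction is vacuous if $n>D$ and no $P\in\mathcal C$ charges a hyperplane. The identity loses no constant or logarithm, and assumes neither smoothness nor a manifold. It has a computational counterpart.

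**Corollary 2 (High Dimension).** *Let $\mathcal C(D,K,R)$ consist of the laws $P$ on $\mathbb R^D$ with density at most $R$ and support within distance $R$ of their mean, all of whose normalized tilts $e^{\langle\theta,y\rangle-\lambda|y|^2/2}P(dy)$, $\lambda\ge0$, have covariance at most $KI$. For all $K,\varepsilon>0$ there is $c=c(K,\varepsilon)$ such that, for $D\ge c$, $n\ge D^c$ and any $R$, one scheme has risk at most $\varepsilon D$ on all of $\mathcal C(D,K,R)$.*

For large $R$ this class contains any given compactly supported $K^{-1}$-strongly log-concave law. It also contains products of bounded densities with supports of diameter at most $2\sqrt K$, in any orthonormal basis. Corollary 2 bounds the number of samples. The next result bounds the number of stages whenever an efficient learner exists.

**Corollary 3 (Polynomial-Time Learning).** *Let $n>D$ and $0<\varepsilon<1$. Let $\mathcal C$ be closed under isometries, and let its members have density at most $2^T$ and support of diameter at most $1$. Suppose a circuit of size $T$, run on $n$ rounded samples, has risk at most $\rho$ for every $P\in\mathcal C$ supported in the ball of radius $3D/\varepsilon$. Then a scheme with $(nT/\varepsilon)^{O(1)}$ stages satisfies*

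$$\sup_{P\in\mathcal C}\mathbb E\min\big\{1,\,W_2^2((S_\mu)_\#\gamma,P)\big\}\le\rho+O(\varepsilon).$$

### 4.2 DESIGNED VS. STANDARD SOLVERS

A sampler has *gain* at most $L$ if its output always has the form $\sum_iw_iy_i$ with $\sum_iw_i=1$ and $\sum_i|w_i|\le L$. Any sampler that reaches $t=1$ with a step of a fixed scheme has gain bounded by a constant of that scheme, whatever precedes the step (Appendix A). Euler's method, including the Euler-1 generator of Anonymous (n.d.), has gain $1$. The midpoint method has gain at most $3$.

**Theorem 3 (Gain Barrier).** *Suppose $Y\sim P$ satisfies $\mathbb Ee^{\langle\theta,Y-\mathbb EY\rangle}\le e^{K|\theta|^2/2}$ for all $\theta$, and let $V=\mathbb E|Y-\mathbb EY|^2$. The output law $\hat P$ of any sampler of gain at most $L$ satisfies*

$$\big(\mathbb E\,W_2^2(\hat P,P)\big)^{1/2}\ge\sqrt V-L\sqrt{2K\log(2n)}.$$

The proof is in Appendix E. The error $\sqrt V$ is that of always returning the true mean. For the uniform law on a rotated cube $[-1,1]^D$, we have $K=1$ and $V=D/3$. Risk $D/12$ then requires $2n\ge e^{D/(24L^2)}$. Euler and midpoint solvers thus need exponentially many samples, whereas the scheme of Corollary 2 needs polynomially many.

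## 5 CONCLUSION

Discretization error can carry out the whole task of learning. Up to Euclidean symmetry and product structure, solvers on the EVF express every continuous generator. They match the best estimators, and they simulate efficient algorithms with polynomial overhead. This power depends on the design of the solver: in high intrinsic dimension, standard discretizations of the EVF do not have it.

Theorem 3 forces a gain of order at least $\sqrt{D/\log n}$ on the cube, while we have not bounded the coefficients of our schemes. It remains open how much of Theorem 2 survives with coefficients of polynomial size or with inexact field evaluations.

## REFERENCES

A. Adibi, A. Jafari, M. Ghavamzadeh, and H. Daneshmand. Transformers as in-context samplers: From closed-form diffusion to estimation-free sampling. *arXiv:2609.08981*, 2026.

Anonymous. Flow matching generalizes through discretization bias. Manuscript under double-blind review, n.d.

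K. Baliga. Learning a distribution can be exponentially easier than learning its score. *arXiv:2612.27425*, 2026.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 2022.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. *arXiv:2408.01367*, 2024.

E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.

M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.

I. Kaplansky. The structure of certain operator algebras. *Transactions of the AMS*, 1951.

L. Kunkel and M. Trabs. On the minimax optimality of flow matching through the connection to kernel density estimation. *arXiv preprint*, 2025.

Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

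Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

Y. Lyu, T. M. Nguyen, Y. Qian, and X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. *arXiv:2505.02508*, 2025.

R. I. McLachlan, K. Modin, H. Munthe-Kaas, and O. Verdier. B-series methods are exactly the affine equivariant methods. *Numerische Mathematik*, 2016.

C. Scarvelis, H. Sáez de Ocáriz Borde, and J. Solomon. Closed-form diffusion models. *TMLR*, 2025.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A PROOF OF PROPOSITION 1

**Normal form.** Number the stages from $0$ and write $v_i=v(c_i,X_i)$, so that $v_0=\bar y-z$. Put $u_i=\sum_{1\le j<i}a_{ij}(v_j-v_0)$ and $G_i=m(c_i,X_i)-\bar y$. Then $X_i=(1-c_i)z+c_i\bar y+u_i$. With $\tau_i=c_i/(1-c_i)$, equation (1) gives

$$G_i=g\Big(\tau_iz+\frac{c_iu_i}{(1-c_i)^2},\ \tau_i^2\Big),\qquad v_i-v_0=\frac{G_i-u_i}{1-c_i}.$$

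So the differences $v_i-v_0$ and the vectors $G_i$ are related by an invertible triangular matrix that depends only on the tableau. Stages with $c_i=0$ have $G_i=0$. Since $S_\mu=\bar y+\sum_jb_j(v_j-v_0)$, we obtain (3).

Conversely, given (3), choose $a_{ij}$ for $j\ge1$, row by row, to produce the required $u_i$, and choose $a_{i0}$ to produce the required node. Choose the $b_j$ in the same way.

**Order.** Let $E$ be Euler's method extrapolated from $1,\dots,p$ steps. It has order $p$, nodes in $[0,1)$ and $O(p^2)$ stages (Hairer et al., 1993, §II.9). For a step of size $h$ from $(0,z)$ on a field $f$, set

$$u^{(0)}=S-E,\qquad u^{(k+1)}=h\big(f(0,z)-f(0,z+u^{(k)})\big).$$

The stage weights in each $u^{(k)}$ sum to zero, so each new evaluation is a stage with node $0$. For smooth $f$ we have $u^{(k)}=O(h^{k+1})$, so $E+u^{(p)}$ has order at least $p$. For the EVF with $h=1$ we have $v(0,x)=\bar y-x$. Hence $u^{(k+1)}=u^{(k)}$ and $E+u^{(p)}=S$. $\square$

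**Gain of a final step.** On a step of size $h=1-t_0$ from time $t_0$, we have $hv(t_0+c_ih,X_i)=(m_i-X_i)/(1-c_i)$, where $m_i=m(t_0+c_ih,X_i)$. The same triangular relation gives the output $m_0+\sum_i\beta_i(m_i-m_0)$, with $\beta_i$ determined by the tableau. Each $m_i$ is a convex combination of the data, which bounds the gain. Euler's method returns $m_0$, and the midpoint method returns $2m_1-m_0$.

## B PROOF OF THEOREM 1 (UNIVERSALITY)

Call a centered empirical measure on $\mathbb R^d$ *indecomposable* if it is neither a point mass nor a product over a nontrivial orthogonal splitting of $\mathbb R^d$. Its covariance is then invertible.

Fix $n,D,R$. Let $\mathcal X$ be the disjoint union, over $1\le d\le D$, of the spaces of pairs $x=(z,\mu)$ with $z\in\mathbb R^d$ and $\mu\in\mathcal E(n,d,R)$ centered. The orthogonal groups act on $\mathcal X$, and increments are continuous equivariant maps on it. Call $x$ *good* if $\mu$ is indecomposable and $\langle z,\cdot\rangle$ is injective on its support.

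**Lemma 1 (Uniform Approximation).** *On any compact invariant set $\mathcal K$ of good points, increments are uniformly dense in the continuous equivariant vector-valued maps.*

*Proof.* Let $\mathcal V$ be the uniform closure of the increments on $\mathcal K$.

**Step 1: an algebra acting on $\mathcal V$.** By (3) and continuity, $u\in\mathcal V$ implies $g(\tau z+u,\tau^2)\in\mathcal V$ for all $\tau\ge0$. Difference quotients at zero give $Cz\in\mathcal V$ and $C\mathcal V\subset\mathcal V$. On $\mathcal K$ the spectrum of $C$ lies in a compact subset of $(0,\infty)$. Approximating $C^{-1}$ by polynomials in $C$ gives $z\in\mathcal V$.

It follows that $g(u,\lambda)\in\mathcal V$ and, by differentiation, $H(u,\lambda)u'\in\mathcal V$ for all $u,u'\in\mathcal V$ and $\lambda\ge0$. Let $\mathcal A$ be the closed unital algebra of matrix fields generated by these $H(u,\lambda)$. Its elements are equivariant under conjugation, it is closed under transposition, and $\mathcal A\mathcal V\subset\mathcal V$. By the Weierstrass theorem it contains all continuous functions of its symmetric elements.

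**Step 2: one point.** Fix $x=(z,\mu)\in\mathcal K$. If $\xi$ is orthogonal to $g(tz,0)$ for all $t$, then $\int\langle\xi,y\rangle e^{t\langle z,y\rangle}d\mu=0$ for all $t$. The exponents are distinct, so $\xi$ is orthogonal to the support, and $\xi=0$. Thus $\mathcal V(x)=\mathbb R^d$, and $\mathcal A(x)$ contains $H(\theta,0)$ for every $\theta$.

If an orthogonal projection commutes with all these Hessians, then $\Lambda(\cdot,0)$ splits as a sum over its range and kernel, so $\mu$ is a product over them. The projection must be trivial. Hence every symmetric matrix commuting with $\mathcal A(x)$ is scalar.

Suppose a skew matrix $J\ne0$ commutes with $\mathcal A(x)$. Then $J^\top J$ is scalar, so $J$ is invertible. The symmetric tensor $\Theta=\nabla^3\Lambda(\theta,0)$ satisfies $\Theta(Ja,b,c)=-\Theta(a,Jb,c)$. Applying this to the three pairs of slots in turn gives $\Theta(Ja,b,c)=-\Theta(Ja,b,c)$. So $\Theta=0$ for all $\theta$, and $g(\theta,0)=C\theta$, contradicting boundedness.

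The commutant is closed under transposition, so it consists of scalars. By the double commutant theorem, $\mathcal A(x)$ is the full matrix algebra.

**Step 3: two points.** Let $x=(z,\mu)$ and $x'=(z',\mu')$ lie in different orbits. We claim that some $A\in\mathcal A$ has $A(x)=0$ and $A(x')=I$.

The set $\{A(x'):A(x)=0\}$ is an ideal of a full matrix algebra. If the claim fails, it is zero. Then $A(x)\mapsto A(x')$ is a surjective homomorphism, and hence an isomorphism, of full matrix algebras. It preserves transposes, so it is conjugation by an orthogonal matrix. After moving $x'$ within its orbit, $A(x)=A(x')$ for all $A\in\mathcal A$.

Use primes for quantities belonging to $\mu'$. Since $H(Az,\lambda)\in\mathcal A$, Step 2 gives

$$H(Mz,\lambda)=H'(Mz',\lambda)\qquad\text{for all matrices }M\text{ and all }\lambda\ge0.$$

If $z,z'$ were linearly independent, $H'(\cdot,0)$ would be constant, which is impossible. Both are nonzero, so $z'=cz$ with $c\ne0$. Therefore

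$$H(\theta,\lambda)=H'(c\theta,\lambda),\qquad\Lambda(\theta,0)=c^{-2}\Lambda'(c\theta,0).\tag{5}$$

The definition of $\Lambda$ gives $-2\partial_\lambda\Lambda=\Delta\Lambda+|\nabla\Lambda|^2$. Differentiate the first identity in (5) at $\lambda=0$ and substitute the second. The gradient terms cancel, leaving

$$(c^2-1)\,\nabla^2\Delta\Lambda'(\cdot,0)=0.$$

If $c^2\ne1$, the bounded function $\Delta\Lambda'(\cdot,0)$ is affine, so it equals the constant $\operatorname{tr}C'>0$. The divergence theorem on large balls then contradicts the boundedness of $g'$. Hence $c=\pm1$, and (5) shows that $x'$ is the image of $x$ under $cI$. This contradiction proves the claim.

**Step 4: scalars.** Let $U$ be an invariant open neighborhood of $x$. By Step 3 and compactness, some finite sum $E=\sum_kA_k^\top A_k$ vanishes at $x$ and is at least $I/2$ outside $U$. Then $W=(I-2E)_+\in\mathcal A$ is positive semidefinite, equals $I$ at $x$, and vanishes outside $U$.

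Let $f$ be a continuous invariant scalar function, and apply this with $U=\{|f-f(x)|<\varepsilon\}$. By compactness, finitely many such $W_j$, with base points $x_j$, have an everywhere positive definite sum $\Sigma$. The field

$$\sum_jf(x_j)\,\Sigma^{-1/2}W_j\Sigma^{-1/2}\in\mathcal A$$

lies between $(f-\varepsilon)I$ and $(f+\varepsilon)I$. Thus $fI\in\mathcal A$.

**Step 5: gluing.** Let $F$ be continuous and equivariant. For each $x$, choose $u_x\in\mathcal V$ with $u_x(x)=F(x)$. The functions $f_x=(\varepsilon-|u_x-F|)_+$ are invariant, and finitely many have a positive sum. For this finite family, $\sum f_xu_x/\sum f_x$ belongs to $\mathcal V$ and is within $\varepsilon$ of $F$. $\square$

**Lemma 2 (Mean-Square Approximation).** *Let $\nu$ be a finite Borel measure on the indecomposable measures occurring in $\mathcal X$. Let $\mu\mapsto F_\mu$ be Borel and orthogonally equivariant on these measures, with $\int\|F_\mu\|^2d\nu<\infty$. Then $\inf_S\int\|S_\mu-F_\mu\|^2d\nu=0$.*

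*Proof.* Averaging $\nu$ over the orthogonal groups leaves the integrals unchanged, so assume $\nu$ is invariant. Bounded continuous maps are dense in $L^2(\gamma\otimes\nu)$, and group averaging is a contraction that fixes $F$. We may therefore assume that $F$ is bounded, continuous and equivariant on $\mathcal X$.

Put $u=(C+\eta I)^{-1}F$. Then $g(\delta u,0)/\delta\to Cu$ uniformly as $\delta\to0$, and $Cu\to F$ in $L^2$ as $\eta\to0$. It suffices to approximate $g(\delta u,0)$ for fixed $\delta,\eta$.

Almost every point is good. By inner regularity and Lemma 1, there are increments $u_j\to u$ in measure. The increments $g(z/j+\delta u_j,j^{-2})$ are bounded by $R$ and converge in measure to $g(\delta u,0)$. They therefore converge in $L^2$. $\square$

We also use the minimax theorem of Fan (1953). If $r(S,\omega)$ is convex in $S$ on a convex set and continuous in $\omega$ on a compact metric space, then

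$$\inf_S\max_\omega r(S,\omega)=\max_\pi\inf_S\int r(S,\omega)\,d\pi(\omega),\tag{6}$$

where $\pi$ ranges over probability measures.

*Proof of Theorem 1.* The maps (3) satisfy (i)–(iii), and these properties pass to the stated limits.

Conversely, assume (i)–(iii). By induction on dimension, every $\mu\in\mathcal E(n,D,R)$ is isometric to $\mu_1\otimes\dots\otimes\mu_k\otimes\delta_0$ with $0\le k\le D$ indecomposable factors, where the last factor may be absent. Each $\mu_i$ is a centered marginal, so it is an empirical measure of $n$ points in a ball of radius $2R$. By (ii) and (iii),

$$\|S_\mu-F_\mu\|^2=\sum_i\|S_{\mu_i}-F_{\mu_i}\|^2.$$

The decompositions form a Borel relation, so the Jankov–von Neumann selection theorem gives a universally measurable choice. For a probability measure $\pi$ on $\mathcal E(n,D,R)$, apply Lemma 2 to $\nu=\int\sum_i\delta_{\mu_i}\,d\pi$. This gives $\inf_S\int\|S_\mu-F_\mu\|^2d\pi=0$.

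The maps (3) form an affine space, so (6) gives uniform approximation on $\mathcal E(n,D,R)$. Choose $S^j$ with error at most $1/j$ on $\mathcal E(j!,j,j)$. Every fixed $\mathcal E(n,D,R)$ eventually embeds in this set through $\mu\mapsto\mu\otimes\delta_0$, which preserves the error. $\square$

## C PROOF OF THEOREM 2 (EFFICIENT SIMULATION)

By equivariance, assume $\bar y=0$. The centered $B$-generic training sets form a compact set $\mathcal Y$. "Polynomial" means polynomial in $nDBT$.

Fix a sufficiently large polynomial $N$, so that $2^N$ bounds all magnitudes and error amplification factors in the algebraic computations of Steps 4 and 6. Put $J=10N$ and $\Omega=\{|z|<2^N\}$. We may assume $\gamma(\Omega^c)\le2^{-12N}$.

Call a finite list of maps *computable with $s$ stages* if it is a locally uniform limit of lists of increments built from $s$ common stages. Convergence is required on a relatively open set $\mathcal O\subset\Omega\times\mathcal Y$ that contains almost every $z\in\Omega$ for each training set. Appending $g(\tau z+u,\tau^2)$ to a list containing $u$ costs one stage. Linear combinations with constant coefficients are free. Locally uniform limits are also free, by a diagonal argument.

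In particular, $g(u,0)$ and $w=Cz$ cost one stage each. By finite differences, $\nabla^kg(\theta,0)[e,\dots,e,u]$ costs $2k$ stages when $\theta,e,u$ are in the list.

**Step 1: two neighboring points.** For almost every $z$, the numbers $\langle w,y_i\rangle$ are distinct. The limits $p=\lim_{M\to\infty}g(Mw,0)$ and $q=\lim_{M\to\infty}g(-Mw,0)$ are then distinct training points.

Repeat the following update $n$ times. Put

$$x=\tfrac12(p+q)+2^{-2N}(q-p)+2^{-5N}w,$$

and replace $q$ by $\lim_{\tau\to\infty}g(\tau z+\tau^2x,\tau^2)$. This is the training point nearest to $x$, which is almost surely unique because of the term in $w$. For a training point $y$,

$$|y-x|^2-|q-x|^2=\langle y-p,y-q\rangle-2\big\langle y-q,\ 2^{-2N}(q-p)+2^{-5N}w\big\rangle.$$

This is positive for $y=p$. For $y\notin\{p,q\}$, it has the sign of $\langle y-p,y-q\rangle$, by (4). So $q$ changes exactly when some training point lies inside the ball with diameter $pq$, and then $|p-q|$ strictly decreases. After $n$ updates, with $o=(p+q)/2$,

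$$|y-o|^2-|p-o|^2=\langle y-p,y-q\rangle\ge2^{-B}\qquad(y\notin\{p,q\}).\tag{7}$$

Put $e=p-q$ and $\ell(u)=\langle u,e\rangle/|e|^2$. On $\Omega$ we have $|\ell(z)|\le2^{2N}$.

**Step 2: logic and reading.** By (7), wherever $\ell(z+u)\ne0$,

$$\lim_{\tau\to\infty}g(\tau z+\tau^2o+\tau u,\tau^2)-q=\mathbf 1\{\ell(z+u)>0\}\,e.\tag{8}$$

This gate costs one stage. Store a bit $\sigma$ as the vector $\sigma e$. The input $u=2^{3N}(\frac32e-\sigma e-\sigma'e)$ gives NAND, so any Boolean circuit can be run at constant cost per gate.

If the digits of a fixed-point number $\xi$ are stored, then $\xi e$ is a constant linear combination of stored vectors. Applying (8) to $Mu-\xi e$ compares $\ell(z+Mu)$ with $\xi$. Bisection with $M=2^{2J}$ therefore reads $\ell(u)$ to accuracy $2^{-J}$ in $O(J)$ gates, provided $|u|\le2^N$. Bisection with $u=0$ reads any polynomial number of binary digits of $\ell(z)$ at polynomial cost.

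Call the indices selected in Step 1, together with the outcomes of all gates so far, the *transcript*. Given the training set and the transcript, every input to (8) used below is either a constant, or a constant plus a positive multiple of $g(\tau z+\text{constant},\tau^2)$. Since $H\succeq0$, the quantity $\ell(z+u)$ is strictly increasing along lines in direction $e$. This has two consequences:

- Ties in (8) have probability zero and can be removed from $\mathcal O$.
- The seeds producing a given transcript meet each line in direction $e$ in an interval. Here we also use that $\Omega$ is convex and that Step 1 imposes linear inequalities on $z$.

**Step 3: the scale.** Read a number $\xi$ with $|\xi-\ell(z)|\le2^{-2J}$. With $\tau=2^J$, compute

$$u=g\big(\tau z+\tau^2o+(1-\tau\xi)e,\ \tau^2\big)-q.$$

By (7), the points other than $p,q$ have total weight at most $n\exp(-\tau^22^{-B-1}+O(\tau2^N))\le2^{-2J}$. The logarithm of the ratio of the weights of $p$ and $q$ is

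$$|e|^2\big(1+\tau(\ell(z)-\xi)\big)=|e|^2+O(2^{-J}).$$

Thus $\ell(u)=1/(1+\exp(-|e|^2))+O(2^{-J})$. Since $|e|^2\le4$, reading $\ell(u)$ determines $|e|^2$ to accuracy $O(2^{-J})$. We can now read inner products with $e$.

**Step 4: the training set.** The heights $h_i=\langle e,y_i\rangle$ lie in $[-2,2]$ and are $2^{-B}$-separated, by (4). Define monic polynomials $A_k$ of degree $k$ by

$$\exp\big(th-\Lambda(te,0)\big)=\sum_kA_k(h)\,t^k/k!.$$

For $0\le k<n$, compute the vectors

$$\kappa_k=\frac{d^k}{dt^k}g(te,0)\Big|_{t=0}=\frac1n\sum_iA_k(h_i)\,y_i.\tag{9}$$

Read the numbers $\langle e,\kappa_k\rangle$, which are the first $n$ cumulants of the heights. They determine the first $n$ power sums. Newton's identities then give the polynomial $\prod_i(h-h_i)$, and hence the heights.

We have $\kappa_0=0$. For $k\ge1$, the symmetry of $\nabla^{k+1}\Lambda$ gives

$$\langle\kappa_k,\kappa_l\rangle=\big\langle e,\ \nabla^kg(0,0)[e,\dots,e,\kappa_l]\big\rangle.$$

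So we can read the Gram matrix of the $\kappa_k$. The matrix $(A_k(h_i))$ has the Vandermonde determinant, of absolute value at least $2^{-Bn^2}$. Inverting (9) gives the Gram matrix of the $y_i$.

Now apply Gram–Schmidt, choosing a point of approximately largest residual at each step. Until the span is exhausted, the largest squared residual is at least the smallest nonzero eigenvalue of $C$, and so at least $2^{-B}$. Afterwards it is zero. This determines the rank and the coordinates $Uy_i$, for an orthogonal matrix $U$ that depends only on the training set and the transcript.

These computations use polynomial arithmetic, simple roots separated by $2^{-B}$, and divisions and square roots of determinants of size $2^{\pm\mathrm{poly}}$. They run in polynomial time and amplify errors by $2^{\mathrm{poly}}$, with an exponent independent of $J$. By the choice of $N$, we obtain the $Uy_i$ to the input precision of the given circuit.

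**Step 5: coin flips.** There are at most $2^{N'}$ transcripts so far, for some polynomial $N'$. Put $J'=N'+13N$, and read digits $J'+1,\dots,J'+T$ after the binary point of $\ell(z)$.

Fix a transcript and a line in direction $e$. The corresponding subprobability density of $\ell(z)$ is a Gaussian density restricted to an interval, with maximum at most $|e|/\sqrt{2\pi}\le1$. Its variation is at most $2$. It is therefore within $2^{1-J'}$ in $L^1$ of its average over dyadic intervals of length $2^{-J'}$, under which the digits are exactly uniform.

Integrate over lines and sum over transcripts. Up to total variation $O(2^{-12N})$, the digits are fair coins independent of the transcript.

**Step 6: the output.** Run the given circuit on these coordinates and coins, obtaining $x\in\mathbb R^D$. With exactly fair coins, equivariance shows that the law of $x^*=\Pi U^\top x$ is within $\varepsilon$ of $\Pi_\#\hat P(\mu)$ for every transcript. By convexity of $W_2^2$, the same holds for any mixture over transcripts.

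The vectors $C^2\kappa_k$ span the same space as the data, with smallest nonzero singular value at least $2^{-\mathrm{poly}}$. Their coordinates are known from Step 4. We can thus compute fixed-point numbers $\xi_k$ such that

$$u=\sum_k\xi_kC\kappa_k\qquad\text{satisfies}\qquad|Cu-x^*|\le2^{-N},\quad|u|\le2^N.$$

The heights are distinct, so $H(Me,0)\to0$ as $M\to\infty$. For a stored bit $\sigma$, this gives

$$\lim_{M\to\infty}H\big(M(e-\sigma e),0\big)\kappa_k=\sigma\,C\kappa_k.$$

Summing over the digits of the $\xi_k$ shows that $u$ is computable with polynomially many stages.

Let $u_j$ be increments converging to $u$ on $\mathcal O$. Put $\delta=2^{-4N}$ and

$$S^j=\delta^{-1}g(z/j+\delta u_j,\,j^{-2}).$$

By Proposition 1, these are outputs of schemes with polynomially many stages. They are bounded by $2^{4N}$ for every seed. On $\mathcal O$ they converge locally uniformly to

$$\delta^{-1}g(\delta u,0)=Cu+O(\delta|u|^2)=x^*+O(2^{-N}).$$

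This convergence holds in $L^2(\gamma|_\Omega)$ uniformly over $\mathcal Y$. Indeed, along any convergent sequence of training sets, the difference tends to zero for almost every $z\in\Omega$, and bounded convergence applies.

Finally, $\Omega^c$ and the defect of the coins have total probability $O(2^{-12N})$, so they contribute $O(2^{4N}2^{-6N})$ to $W_2$. For large $j$, the total error is at most $\varepsilon+O(2^{-N})\le\varepsilon+2^{-B}$. $\square$

## D PROOFS OF THE COROLLARIES

**Corollary 1.** By (3), schemes are among the estimators on the right. For the other inequality, let $\hat P$ have maximal risk $\rho<\infty$. Since $W_2^2$ is convex, any randomization of $\hat P$ can be averaged out. Let $\mathcal C_0$ be the set of centered members of $\mathcal C$, supported in the ball of radius $R$.

*Equivariance.* Let $\phi(y)=Q(y-\bar y)+a$, where $Q$ is a uniform orthogonal matrix and $a$ is uniform in the ball of radius $r$. Permute the sample at random, apply $\phi$, run $\hat P$, apply $\phi^{-1}$, and average the resulting laws. This estimator is equivariant.

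For $P\in\mathcal C_0$, the conditional density of $a-Q\bar y$ is at most $(1+R/r)^D$ times the uniform density on the ball of radius $r+R$. That uniform density does not depend on the sample. By convexity and the invariance of $\mathcal C$, the new maximal risk is at most

$$\rho'=(1+R/r)^D\rho.$$

On the invariant null set where the new estimator has infinite second moment, replace it by $\delta_{\bar y}$.

*A fixed prior.* Take any equivariant estimator of bounded risk supported on the affine hull, and let $F_\mu$ be the optimal transport map from $\gamma$ to its value at $\mu$. This map is unique, hence equivariant. It depends continuously in $L^2(\gamma)$ on its target in $W_2$ (Villani, 2009, Theorem 9.4 and Corollary 5.23, together with convergence of second moments). For $\mu=\mu_1\otimes\delta_0$ it has the form $(F_{\mu_1}(z_1),0)$.

Almost surely, $\mu$ is isometric to such a measure with $\mu_1$ indecomposable. Otherwise, either all sample points coincide or four distinct ones form a parallelogram, and both events are null for atomless $P$. Lemma 2 therefore gives, for every prior $\pi$ on $\mathcal C_0$,

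$$\inf_S\int\mathbb E_P\|S_\mu-F_\mu\|^2\,d\pi(P)=0.\tag{10}$$

*Uniformity.* By (10), for each prior, the infimum of the Bayes risk over schemes is at most $\rho'$. Apply (6) to finite mixtures of the output laws of schemes, whose risks are continuous in $P$. Some mixture has maximal risk at most $\rho'+\varepsilon$.

This mixture is equivariant, supported on the affine hull, and continuous in $\mu$. Its transport maps $F'_\mu$ are therefore continuous in $\mu$ and satisfy (10). A second application of (6) gives a single scheme with $\sup_P\mathbb E_P\|S_\mu-F'_\mu\|^2\le\varepsilon^2$. Its maximal risk is at most $(\sqrt{\rho'+\varepsilon}+\varepsilon)^2$. Let $\varepsilon\to0$ and $r\to\infty$. $\square$

**Corollary 2.** We use the following part of Theorem 4 of Baliga (2026). For $K'\ge2$, let $\mathcal T_D(K')$ be the set of positive $C^2$ densities $f$ such that $\|\nabla^2\log f\|_{\rm op}\le K'$ and $\operatorname{Cov}(X\mid X+\sqrt tZ=y)\preceq K'I$ for all $t>0$ and all $y$. Here $X\sim f$ and $Z\sim\gamma$ are independent. There are constants $k_0,c_0$, depending only on $K'$, such that for large $D$ and $k_0\le k\le D$, some estimator using at most $(1+D/k)^{c_0k}$ samples has risk at most $D/k^3$ on $\mathcal T_D(K')$.

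Let $P\in\mathcal C(D,K,R)$, put $\eta=\varepsilon/8$, and let $f=P*N(0,\eta I)$. The Hessian of $\log f$ equals $-\eta^{-1}I$ plus $\eta^{-2}$ times the covariance of a tilt of $P$. The conditional covariance above equals $\frac{t\eta}{t+\eta}I$ plus $\frac{t^2}{(t+\eta)^2}$ times the covariance of another tilt. Hence $f\in\mathcal T_D(K')$, with $K'$ depending only on $K$ and $\varepsilon$.

Add Gaussian noise to the sample and apply the cited estimator with a fixed $k\ge k_0$ such that $k^3\ge8/\varepsilon$. Since $W_2^2(f,P)\le\eta D$, the risk for $P$ is at most $2D/k^3+2\eta D\le\varepsilon D/2$.

The bounds defining $\mathcal C(D,K,R)$ are preserved by isometries and by weak limits of centered members. For $n>D$, the sample almost surely spans $\mathbb R^D$ affinely. Corollary 1 completes the proof. $\square$

**Corollary 3.** We may assume $\rho\le1$. Apply the averaging in the proof of Corollary 1 with $R=1$ and $r=D/\varepsilon$. It involves only laws supported in the ball of radius $r+2\le3D/\varepsilon$. Then project the output onto the unit ball about $\bar y$, which contains the support of $P$. The result is an equivariant estimator with risk at most $e^\varepsilon\rho$.

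A circuit of polynomial size samples this estimator to accuracy $\varepsilon$. It draws the permutation, $Q$ and $a$ approximately, and computes the transformed data to $J$ digits. Because of the random translation, all rounded inputs agree with the exact ones except with probability $O(nD2^{T-J})$. The outputs lie in a unit ball, so a polynomial $J$ suffices.

It remains to check genericity. A sample point falls in any given slab of width $2\eta$ with probability at most $2^{T+1}\eta$. Condition on the other points and take a union bound. Except with probability $O(n^42^T\eta)$:

- all pairwise distances are at least $\eta$;
- all inner products in (4) have absolute value at least $\eta^2$;
- each of $y_2,\dots,y_{D+1}$ is at distance at least $\eta$ from the affine hull of its predecessors.

Since $C=n^{-2}\sum_{i<j}(y_i-y_j)(y_i-y_j)^\top$, the last property gives $C\succeq n^{-2}D^{-D}\eta^{2D}I$. So, with probability at least $1-\varepsilon$, the sample spans $\mathbb R^D$ and is $B$-generic for a polynomial $B\ge\log_2(1/\varepsilon)$. Apply Theorem 2 on this event, and bound the truncated loss by $1$ elsewhere. $\square$

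## E PROOF OF THEOREM 3 (GAIN BARRIER)

The weights sum to one, so we may translate and assume $\mathbb EY=0$. We may also assume $V>0$. Given the training set, let $(X,Y)$ be a measurably chosen optimal coupling of $\hat P$ and $P$. The conditional law of $Y$ is always $P$, so $Y$ is independent of the training set.

Given $Y$, each $\langle y_i,Y\rangle$ is sub-Gaussian with variance proxy $K|Y|^2$. The sub-Gaussian maximal inequality gives

$$\mathbb E\langle X,Y\rangle\le L\,\mathbb E\max_i|\langle y_i,Y\rangle|\le L\sqrt{2KV\log(2n)}.$$

By the Cauchy–Schwarz inequality,

$$\sqrt V\,\big(\mathbb E|Y-X|^2\big)^{1/2}\ge\mathbb E\langle Y-X,Y\rangle\ge V-L\sqrt{2KV\log(2n)}.$$

Dividing by $\sqrt V$ proves the theorem. $\square$
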